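# Towards Optimal Deep Graph Neural Networks: Bayes-Optimal Community Detection at a Sharp Critical Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of the theory of deep graph convolutional networks (GCNs) explains why they fail. In particular, the Graph Neural Tangent Kernel (GNTK) of a vanilla GCN collapses exponentially in depth. We prove that a deep GCN with centering can instead be statistically optimal. The task is node classification in the two-community stochastic block model with growing degree, no informative node features, and as few as $n^{o(1)}$ labels. The network is a ReLU GCN with Gaussian hidden weights and polynomial width, trained by stochastic gradient descent. For every signal strength $\theta$ above the information-theoretic threshold $\theta=1$, it attains the Bayes-optimal loss and accuracy. Depth is necessary, and the transition is sharp. With $n^{o(1)}$ labels, the loss drops from that of random guessing to the Bayes value at depth $(1+o(1))\log n/\log\gamma$, where $\gamma=(1+(\theta+\theta^{-1})^2)/5$. The proof controls the nonlinear kernel recursion through order $\log n$ layers of the same random graph.

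## 1 Introduction

Depth lets a graph neural network combine evidence from distant nodes, but it also causes over-smoothing (Oono & Suzuki, 2020). Huang et al. (2022) turned this into a statement about optimization. They showed that the GNTK of a deep GCN approaches a rank-one matrix, and that residual connections only slow the collapse. Several remedies keep node representations distinct. Distinct representations, however, need not be useful for prediction.

Community detection is a natural test, because the best possible accuracy is known and the signal must be assembled from the whole graph. Deep GNNs come close to optimal on this task in experiments (Chen et al., 2019), and even untrained ones detect communities (Kawamoto et al., 2018). This raises two questions:

- *Can a deep nonlinear GCN, trained by gradient descent from random initialization, provably match the best possible classifier?*
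- *How deep does it have to be?*

We answer both for the two-community block model with growing degree. Our contributions are as follows.

- We describe the GNTK of a centered ReLU GCN at logarithmic depth (Theorem 1). The community direction grows exponentially, while the noise created by the activations stays bounded.
- We show that this kernel represents a nearly Bayes-optimal predictor with small norm (Theorem 2). The predictor is strictly more accurate than spectral clustering.
- We prove that stochastic gradient descent on the finite network is Bayes optimal for every $\theta>1$, and we find the critical depth, including its leading constant (Theorem 3).

To our knowledge, this is the first proof that a gradient-trained nonlinear GNN reaches the detection threshold of the block model without features, or its Bayes-optimal accuracy.

## 2 Background and Preliminaries

### 2.1 The Block Model and Its Bayes Risk

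The labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given $\sigma$, the symmetric adjacency matrix $A$ has independent entries for $u\le w$, with
$$\mathbb P(A_{uw}=1)=\frac{d+\theta\sqrt d\,\sigma_u\sigma_w}{n}.$$
Loops are allowed for convenience and carry no information. The learner sees $A$ and the labels of $k$ independent uniform nodes $u_1,\dots,u_k$. Throughout, $\theta$ is fixed and
$$e^{(\log n)^{2/3}}\le d\le\sqrt n,\qquad e^{(\log n)^{2/3}}\le k=o(n).$$
Both $d$ and $k$ may therefore be $n^{o(1)}$.

A predictor $F\in\mathbb R^n$ has loss $\mathcal L(F)=\frac1n\sum_u\log(1+e^{-\sigma_uF_u})$. Its accuracy is the fraction of nodes with $\operatorname{sign}F_u=\sigma_u$. Let $Z$ be standard normal, with distribution function $\Phi$. Let $\xi$ be the largest solution of $\xi=\theta^2\,\mathbb E\tanh(\xi+\sqrt\xi Z)$, and put
$$\mathcal L^*=\mathbb E\log\big(1+e^{-2\xi-2\sqrt\xi Z}\big).$$

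**Proposition 1 (Bayes risk).** *Over all predictors computed from the observations, the smallest expected loss tends to $\mathcal L^*$, and the largest expected accuracy tends to $\Phi(\sqrt\xi)$.*

Without revealed labels, the information-theoretic limits are due to Deshpande et al. (2017). Appendix D shows that $o(n)$ labels do not change them. We have $\xi>0$ exactly when $\theta>1$, which is the Kesten–Stigum threshold. From now on, $\theta>1$.

### 2.2 Graph Convolutional Networks and Training

Let $\Pi=I-\mathbf 1\mathbf 1^T/n$. The operation $\mathrm{Norm}$ centers the rows and columns of a feature matrix, then rescales it to squared Frobenius norm $n$, with $\mathrm{Norm}(0)=0$. It is PairNorm (Zhao & Akoglu, 2020) together with the mean subtraction of layer normalization. The inputs are one-hot, and the network is
$$X^{(0)}=\mathrm{Norm}(I_n),\qquad X^{(l)}=\mathrm{Norm}\Big(\mathrm{ReLU}\big(\Pi\big[d^{-1/2}AX^{(l-1)}W^{(l)}+X^{(l-1)}U^{(l)}\big]\big)\Big).\tag{1}$$
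It has $L$ layers of width $m$. All entries of $W^{(l)}$ and $U^{(l)}$ are initialized independently from $\mathcal N(0,1)$.

The output is either the *last-layer readout* $F=X^{(L)}a$ or the *jumping-knowledge readout* $F=L^{-1/2}\sum_{l=1}^LX^{(l)}a_l$ (Xu et al., 2018). The readout weights start at zero.

Training is one pass of stochastic gradient descent on all parameters. Step $t$ uses the loss at node $u_t$ and step size $k^{-1/2}$. The final predictor $\bar F$ is the average of the outputs before each of the $k$ steps. Neither the layers nor the training rule uses $\theta$.

### 2.3 Notation

Constants $c,C>0$ may depend on $\theta$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le(\log n)^Cy$. The symbol $\circ$ denotes the entrywise product, and $\langle x\rangle$ is the average of the entries of $x$. For $K\succeq0$, the kernel norm is $\|x\|_K=\inf\{t\ge0:xx^T\preceq t^2K\}$. Set
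$$\lambda_0=\theta+\theta^{-1},\qquad \gamma=\frac{1+\lambda_0^2}{5}>1,\qquad L_c=\Big\lceil\frac{\log n}{\log\gamma}\Big\rceil,$$
$$\varepsilon=e^{-(\log n)^{3/5}},\qquad \mu_l=(\gamma^l/n)^{1/2},\qquad l_*=\max\{l:\mu_l\le\varepsilon\}.$$
Thus $1/\varepsilon$ exceeds every power of $\log n$, but it is $d^{o(1)}$ and $k^{o(1)}$. Also, $L_c-l_*=O(\log(1/\varepsilon))$.

## 3 Centered Aggregation Provably Amplifies the Signal

### 3.1 GNTK Formulation

Let $M=\Pi A\Pi/\sqrt d$. For $z\sim\mathcal N(0,\Gamma)$, we have $2\,\mathrm{ReLU}(z)=z+|z|$, and the two summands are uncorrelated. With $D=\mathrm{Diag}(\Gamma)^{1/2}$, the covariance of $|z|$ is
$$R(\Gamma)=D\,\rho(D^{-1}\Gamma D^{-1})\,D,\qquad \rho(x)=\tfrac2\pi\big(\sqrt{1-x^2}+x\arcsin x-1\big)=\sum_{i\ge1}\rho_ix^{2i}.$$
Here $\rho$ acts entrywise, $\rho_i\ge0$, $\rho_1=1/\pi$, and $\rho(1)=\beta:=1-2/\pi$.

ReLU is homogeneous, so all rescalings can be postponed. The infinite-width covariances of (1) are then given by
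$$\Sigma_0=\Pi,\qquad \Gamma_l=\mathcal T(\Sigma_{l-1}),\qquad \Sigma_l=\Gamma_l+\Pi R(\Gamma_l)\Pi,\qquad \mathcal T(X)=\frac{MXM+\Pi X\Pi}{5}.\tag{2}$$
The map $\mathcal T$ is a centered version of the residual aggregation studied by Huang et al. (2022). Since the readout starts at zero, the GNTK of the depth-$l$ network with last-layer readout is $\Theta_l=n\Sigma_l/\operatorname{tr}\Sigma_l$.

### 3.2 The Kernel in the Large Depth

Let $\lambda$ be the top eigenvalue of $M$ on $\mathbf 1^\perp$, with unit eigenvector $v$ signed so that $\sigma^Tv\ge0$. Let $\kappa_l$ be the mean of $((1+x^2)/5)^l$ under the semicircle law on $[-2,2]$, and define
$$q_l=\kappa_l+\beta\sum_{j=1}^{l-1}\kappa_{l-j}q_j.$$
The semicircle mean of $(4-x^2)^{-1}$ is $1/2$. Hence $\sum_{l\ge1}\kappa_l=3/2$, and
$$\beta\sum_{l\ge1}\kappa_l=\tfrac32\big(1-\tfrac2\pi\big)<0.55.\tag{3}$$
Since $cl^{-3/2}\le\kappa_l\le2/5$, it follows that $cl^{-3/2}\le q_l\le1$.

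**Theorem 1 (GNTK at logarithmic depth).** *With probability tending to one, for all $1\le l\le l_*$ there is a decomposition $\Gamma_l=B_l+S_l$ with*
$$\|B_l\|\prec1,\qquad \max_{u,w}|(B_l-q_lI)_{uw}|\le2\varepsilon^{3/4},\qquad \max_{u,w}|(S_l)_{uw}|\prec\mu_l.$$
*Moreover, $\Gamma_l\succeq c\gamma^lvv^T$ and $\|\Theta_l\|\prec n\mu_l$.*

Each ReLU acts, to leading order, as a linear map plus fresh noise. Inequality (3) says that this noise cannot sustain itself. The signal grows by a factor $\gamma$ per layer, so it emerges for every $\theta>1$.

The difficulty is that the same random graph is used in every layer. Losing a constant factor per layer would lose a power of $n$. In Appendix B we control $B_l$ in a Schatten norm, and we control $S_l$ by resampling the edges at one node.

## 4 Towards Bayes-Optimal Deep Graph Neural Networks

### 4.1 The Kernel Represents the Bayes Predictor

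The sign of $v$ has limiting accuracy $\Phi(\sqrt{\theta^2-1})$, which is strictly smaller than $\Phi(\sqrt\xi)$. The nonlinear term in (2) closes this gap.

**Theorem 2 (An optimal predictor of small norm).** *For every $\delta>0$ there is a constant $C_\delta$ such that, with probability tending to one, some $F^*\in\mathbb R^n$ satisfies*
$$\mathcal L(F^*)\le\mathcal L^*+\delta,\qquad \|F^*\|_{\Theta_l}\le\varepsilon^{-C_\delta}C^{\,l-l_*}\quad\text{for all }l\ge l_*.$$

The proof is in Appendix C. Once $v$ has small kernel norm, each further layer supplies multiplication by $M$ and approximate entrywise products. These operations suffice to run approximate message passing (AMP) from $v$.

### 4.2 Gradient Descent and the Critical Depth

**Theorem 3 (Bayes optimality at a sharp depth).** *Fix $\theta>1$. There is a constant $C$ such that the following holds for every width $m\ge(2^Ln)^C$.*

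*(a) Suppose that $L_c\le L\le L_c+o(\log k)$ with the last-layer readout, or that $L_c\le L\le k^{1/3}$ with the jumping-knowledge readout. Then $\mathbb E\mathcal L(\bar F)\to\mathcal L^*$, and the expected accuracy of $\bar F$ tends to $\Phi(\sqrt\xi)$.*

*(b) Suppose that $k=n^{o(1)}$ and $L\le(1-\delta)L_c$ for a fixed $\delta>0$. Then $\mathbb E\mathcal L(\bar F)\to\log2$ with either readout.*

The proof is in Appendix E. For $L=O(\log n)$, polynomial width and running time suffice. By Proposition 1, no algorithm improves on (a), whatever its running time.

## 5 Related Work

**Deep graph neural networks.** Keriven (2025) links over-smoothing to spurious stationary points. Epping et al. (2024) identify a phase without over-smoothing by linearizing the covariance recursion. Yang et al. (2020) proposed mean subtraction by analogy with power iteration for the Fiedler vector. Scholkemper et al. (2025) and Chen et al. (2025) analyze normalization and residual connections in linearized networks. None of these works proves optimal prediction.

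**GNNs on block models.** The closest work is that of Kawamoto et al. (2018), who give a non-rigorous mean-field estimate of the detection limit of an untrained deep GNN at constant degree. With informative features, Baranwal et al. (2023) and Baranwal (2026) study message-passing rules with prescribed weights, and R. Wang et al. (2024) study repeated linear convolutions with the top eigenvector removed. Duranthon & Zdeborová (2025) predict by the replica method that deep GCNs come close to Bayes optimality in the contextual model. Theorem 3 needs no informative features, covers training with a nonlinearity in every layer, and gives exact asymptotic optimality.

**Techniques.** Optimal AMP with spectral initialization is due to Montanari & Venkataramanan (2021). Replacing that initialization by linear iterations from an informative start follows Chen & Lam (2021). Our tree expansion is a quantitative version of the one in T. Wang et al. (2024). Leave-one-out bounds for eigenvectors appear in Abbe et al. (2020). Kernel norms of polynomials were used by Daniely et al. (2016) and, for the GNTK, by Du et al. (2019). The online analysis of wide networks follows Cao & Gu (2019).

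## 6 Conclusion and Discussion

We have shown that a deep, randomly initialized ReLU GCN learns communities as well as any algorithm can, and we have identified the depth at which this happens.

The result has limits. It concerns two symmetric communities and growing degree, and training stays in the kernel regime. Part (b) of Theorem 3 concerns the loss, and does not exclude that a vanishingly small output has an informative sign. Bounded degree remains open, as does the last-layer readout far beyond depth $L_c$.

## Appendix A: Estimates for the Random Graph

In Appendices A–C we condition on $\sigma$ with $|\mathbf 1^T\sigma|\le\sqrt n\log n$. Put $H=(A-\mathbb EA)/\sqrt d$, so that
$$M=\Pi(H+\theta\sigma\sigma^T/n)\Pi.$$
By interlacing, all eigenvalues of $M$ other than $\lambda$ lie in $[-\|H\|,\|H\|]$.

Let $\mathsf p_0=e^{-\log^4n}$. An event is *likely* if it fails with probability at most $e^{O(\log^2n)}\mathsf p_0$. Unless stated otherwise, matrix exponents range up to an arbitrary fixed multiple of $\log n$.

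We use two standard bounds. The first is $\|X\circ Y\|\le\|X\|\|Y\|$. The second is the Schur test: the norm of a symmetric matrix is at most its largest absolute row sum.

### A.1 Entrywise Products of Powers

Let $\omega_i$ be the semicircle mean of $(x/2)^i$.

**Lemma 1.** *There are deterministic $b_{ij}=O(1/n)$ for which it is likely that*
$$\|H\|\le2+d^{-1/9},\qquad \big\|(H/2)^i\circ(H/2)^j-\omega_i\omega_jI-b_{ij}\mathbf 1\mathbf 1^T\big\|\prec d^{-1/4}.$$

*Proof.* Use common uniform variables to couple $H$ with its analogue $H_0$ for $\theta=0$. The entries of $H-H_0$ are independent up to symmetry, centered, and bounded by $2/\sqrt d$. Their variances are at most $\theta/(n\sqrt d)$. Matrix Bernstein gives $\|H-H_0\|\prec d^{-1/4}$, so it suffices to treat $P=H_0/2$.

*Moments.* Consider closed walks of length $i$ on $t$ vertices that use each of their edges at least twice. Up to relabeling, they are counted by a Catalan number if $i=2t-2$. If $i>2t-2$, there are at most $2^ii^{3(i-2t+2)}$ of them (Anderson et al., 2010, Lemma 2.1.23). Each class contributes at most $d^{t-1-i/2}$ to $\mathbb E\operatorname{tr}H_0^i/n$. Hence
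$$\mathbb E\operatorname{tr}P^i/n=\omega_i+O(i^3/\sqrt d)\qquad(i\le d^{1/7}).$$
Markov's inequality with even $i\asymp d^{1/7}$ gives $\|P\|\le1+d^{-1/8}$, except with probability $e^{-d^c}$. Since $\|P\|\le n$ always, the exceptional event is negligible in all moments below.

*Concentration.* Let $K=P^i\circ P^j$, and let $K^e$ be its value after resampling the entry $e$. Write $\mathbb E'$ for expectation over the resampled entry. The matrix Efron–Stein inequality (Paulin et al., 2016, Theorem 4.2) states, in Schatten norms, that
$$\big(\mathbb E\|K-\mathbb EK\|_{2p}^{2p}\big)^{1/2p}\le\sqrt{2(2p-1)}\,\big(\mathbb E\|V\|_p^p\big)^{1/2p},\qquad V=\tfrac12\sum_e\mathbb E'(K-K^e)^2.$$

Resampling adds to $P$ a symmetric matrix $E$ supported on $e$, with entry $|\eta_e|\le d^{-1/2}$. The rows of $P$ have bounded norm, so $\sum_{e\ni x}\mathbb E'\eta_e^4\le C/d$ for each node $x$. Put $g_x^a=P^ae_x$. Then
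$$(P+E)^i-P^i=\sum_{a+b=i-1}P^aEP^b+\sum_{a+b+h=i-2}P^aE(P+E)^hEP^b=\sum_{a,b<i}\ \sum_{x,y\in e}c^e_{abxy}\,g^a_x(g^b_y)^T.$$
Here $|c^e_{abxy}|\le C|\eta_e|$. The bound improves to $C\eta_e^2$ when $x=y$ and $e$ is not a loop. Thus $\sum_e\mathbb E'(c^e_{abxy})^2\le C/d$ for fixed $a,b,x,y$.

Consequently, $K^e-K$ is a sum of $O(\log^2n)$ matrices of the form
$$Y=c^e_{abxy}\,\mathrm{Diag}(g^a_x)\,N\,\mathrm{Diag}(g^b_y),$$
where $N$ is $P^i$, $P^j$, or $(P+E)^j-P^j$. By Cauchy–Schwarz, it suffices to bound the sum of the matrices $\mathbb E'YY^T$.

Note that $\sum_x\mathrm{Diag}(g_x^a)^2=\mathrm{Diag}(P^{2a})\preceq CI$. For the first two choices of $N$, summing over $e$, then $y$, then $x$ gives $O(1/d)$. For the third, $\|N\|\prec|\eta_e|$, so $YY^T\preceq O_\prec(\eta_e^4)\,\mathrm{Diag}(g^a_x)^2$, and the sum is $O_\prec(1/d)$. Hence $\|V\|\prec1/d$. Taking $p=\lceil\log^5n\rceil$ shows that $\|K-\mathbb EK\|\prec d^{-1/2}$ is likely.

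*The mean.* By permutation invariance, $\mathbb EK=aI+b\mathbf 1\mathbf 1^T$, and $(n-1)|b|\le\mathbb E\|P\|^{i+j}\le C$. The case $j=0$ shows that $(P^i)_{uu}=\omega_i+O_\prec(d^{-1/2})$. Therefore $a=\omega_i\omega_j+O_\prec(d^{-1/2})$. ∎

### A.2 Message Passing from the Leading Eigenvector

Write $x\approx y$ if, for some $c>0$, we have $\|x-y\|_2\le\varepsilon^c\sqrt n$ with probability tending to one.

Let $J=\lceil(\log n)^{3/5}\rceil$. Set $f_t(r)=r/\theta$ for $1\le t\le J$, and let $f_{J+1},\dots,f_{J+T}$ be a fixed list of nonzero odd polynomials. Starting from $x^{-1}=0$ and $x^0=\sigma$, define
$$r^{t+1}=\alpha_{t+1}\sigma+Hx^t-c_tx^{t-1},\qquad x^t=f_t(r^t).\tag{4}$$
The scalars are deterministic. Let $\sigma_0$ be a uniform sign independent of $Z$, and put $\mathsf r_t=\alpha_t\sigma_0+\tau_tZ$. Then $\alpha_1=\theta$, $\tau_1=1$, $c_0=0$, and
$$\alpha_{t+1}=\theta\,\mathbb E[\sigma_0f_t(\mathsf r_t)],\qquad \tau_{t+1}^2=\mathbb Ef_t(\mathsf r_t)^2,\qquad c_t=\mathbb Ef_t'(\mathsf r_t).$$

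We use the following state evolution theorem (Fan, 2022; see T. Wang et al., 2024, Section 2.1). Suppose that $H$ in (4) is replaced by a GOE matrix, and that the number of steps and the nonconstant polynomials $f_t$ are fixed. Then $\langle\psi(\sigma,r^t)\rangle\to\mathbb E\psi(\sigma_0,\mathsf r_t)$ almost surely, for every polynomial $\psi$.

**Lemma 2.** *For each fixed polynomial $\psi$ and $J-2\le t\le J+T+1$, with probability tending to one,*
$$\langle\psi(\sigma,r^t)\rangle=\mathbb E\psi(\sigma_0,\mathsf r_t)+O(d^{-1/5}).\tag{5}$$
*For $J-1\le t\le J+T$,*
$$r^{t+1}\approx Mx^t-c_tx^{t-1},\qquad x^{J-1}\approx x^J\approx(1-\theta^{-2})^{-1/2}\sqrt n\,v.\tag{6}$$
*Moreover, $|\lambda-\lambda_0|\le1/\log n$ is likely.*

*Proof.* Expand the left side of (5) as a linear combination of sums
$$\frac1n\sum_{\varphi}\ \prod_{\text{edges }xy}H_{\varphi(x)\varphi(y)}\prod_{\text{marked }x}\sigma_{\varphi(x)}.$$
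Each sum is indexed by a tree with $N=O(J)$ edges and some marked vertices, and $\varphi$ ranges over maps from its vertices to $[n]$. The coefficients have total absolute value $e^{O(J)}$.

Group the maps by the vertices they identify. There are $J^{O(J)}$ groups. A group has mean zero unless every edge of its image is used at least twice. In that case, if the image has $h$ vertices and $e$ distinct edges, then $h-1\le e\le N/2$. Its mean is at most $n^{h-1}(2d/n)^ed^{-N/2}$ in absolute value.

This bound is at most $2^Nd^{-1/2}$ unless $h-1=e=N/2$, which means that the image is a doubled tree. A doubled tree contributes $1$ if every image vertex has an even number of marks, and $0$ otherwise, up to an error $O_\prec(d^{-1/2})$. In the second moment, the same count leaves only pairs of disjoint doubled trees.

The leading terms are the same for the GOE, so state evolution identifies their sum as $\mathbb E\psi(\sigma_0,\mathsf r_t)$. This identity does not involve $n$, and therefore holds for every number of steps. Since $J^{O(J)}=d^{o(1)}$, both the bias and the variance are at most $d^{-1/2+o(1)}$. This proves (5).

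By (5) and oddness, the averages $\langle x^t\rangle$, $\langle x^{t-1}\rangle$, $\langle r^{t+1}\rangle$ and the difference $\theta\langle\sigma\circ x^t\rangle-\alpha_{t+1}$ are $O(d^{-1/5})$. This gives the first part of (6).

For $t\le J$, recursion (4) gives $x^t-x^{t-1}=\theta^{-t}U_t(H/2)\sigma$, where $U_t$ is the Chebyshev polynomial of the second kind. Lemma 1 implies $\|U_t(H/2)\|\le2(t+1)$. Thus $x^{J-2}\approx x^{J-1}\approx x^J$, and hence $Mx^J\approx\lambda_0x^J$. Also, $\alpha_{J+1}=\theta$ and $\tau_{J+1}^2=(1-\theta^{-2})^{-1}+O(\theta^{-2J})$. The spectral gap now yields the second part of (6), as well as $|\lambda-\lambda_0|\le\varepsilon^c$ with probability tending to one.

Finally, $\lambda$ is a convex, $O(d^{-1/2})$-Lipschitz function of the edge indicators. By Talagrand's inequality, it deviates from its median by more than $s$ with probability at most $4e^{-cds^2}$. ∎

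### A.3 Resampling One Node

Let $A^{(u)}$ be $A$ with all edges at $u$ independently resampled. Let $Y=Y(A)$ have $n$ rows in a Hilbert space, and put $Y^{(u)}=Y(A^{(u)})$. Write $\|Y\|_\infty$ for the largest row norm, and define
$$[Y]=\max\Big(\|Y\|_\infty,\ \max_u\|Y^{(u)}\|_\infty\Big)+\max_u\|Y-Y^{(u)}\|_F.$$
This seminorm is submultiplicative under row-wise tensor products. It also satisfies $[\mathbf 1\mathbf 1^TY/n]\le[Y]$.

**Lemma 3.** *Let $y$ be deterministic, and suppose that $\mathbb P([Y]>y)\le\mathsf p$, where $\mathsf p\ge\mathsf p_0$. Then, except with probability $e^{O(\log^2n)}\mathsf p$,*
$$\|H^iY\|_\infty\prec2^iy,\qquad [M^iY]\prec\lambda_0^iy.$$

*Proof.* Fix $u$, and use primes for the resampled graph. Let $H_-$ be $H$ with row and column $u$ set to zero. Let $h$ be row $u$ of $H$ with its diagonal entry set to zero. If $X$ is independent of $h$, Bernstein's inequality in Hilbert space gives, except with probability $\mathsf p_0$,
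$$\|h^TX\|\prec\|X\|_F/\sqrt n+\|X\|_\infty/\sqrt d.\tag{7}$$

Splitting walks at their last visit to $u$ gives
$$(H^iY)_u=(H^i)_{uu}Y_u+\sum_{a+b=i-1}(H^a)_{uu}\,h^TH_-^bY.$$
Replacing $Y$ by $Y'$ in the sum costs $O_\prec(2^iy)$, and $H_-^bY'$ is independent of $h$. Away from row $u$, we have
$$H'^bY'-H_-^bY'=\sum_{a<b}H_-^{b-1-a}h'(H'^aY')_u.$$
Put $N_i=\max_{j\le i}2^{-j}\|H^jY\|_\infty$. The last identity gives $\|H_-^bY'\|_\infty\prec2^bN'_{i-1}$. Then (7) yields
$$N_i\prec y+d^{-1/2}\max_uN^{(u)}_{i-1}.$$
Each $N^{(u)}_{i-1}$ has the law of $N_{i-1}$. For a large enough fixed power $\Lambda$ of $\log n$, we obtain
$$\mathbb P(N_i>\Lambda y)\le n\,\mathbb P(N_{i-1}>\Lambda y)+e^{O(\log^2n)}\mathsf p.$$
Iterating $O(\log n)$ times proves the first bound.

Now let $X_i=M^iY$, so that $\|X_i\|_F\le C\lambda_0^i\sqrt n\,y$. The difference $X_{i+1}-HX_i$ is a combination of $\mathbf 1$, $H\mathbf 1$ and $\sigma$, with Hilbert-valued coefficients of norm $O(\lambda_0^iy)$. Applying the first bound to $Y$, $\mathbf 1$ and $\sigma$ gives
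$$\|X_i\|_\infty+\|H\Pi X_i\|_\infty\prec\lambda_0^iy.$$
A union bound gives the same for all resampled graphs.

The matrix $H-H'$ is supported on row and column $u$. Therefore
$$\|(M-M')X_i'\|_F\le C\|(\Pi X_i')_u\|+\|(H\Pi X_i')_u\|+\|(H'\Pi X_i')_u\|\prec\lambda_0^iy,$$
where (7) bounds the middle term. The identity
$$X_i-X_i'=M^i(Y-Y')+\sum_{j<i}M^{i-1-j}(M-M')X_j'$$
completes the proof. ∎

Put $Q=\Pi-vv^T$ and $G_i=(M/2)^iQ$.

**Lemma 4.** *It is likely that, for all $u,i,j$,*
$$[\sqrt n\,v]\prec1,\qquad |\lambda-\lambda^{(u)}|\prec n^{-1/2},\qquad \|G_i\|\le2,\qquad \|G_i-G_i^{(u)}\|_F\prec1,$$
$$\max_{x,y}|(G_i-\omega_iI)_{xy}|\le d^{-1/9},\qquad \|G_i\circ G_j-\omega_i\omega_jI-b_{ij}\mathbf 1\mathbf 1^T\|\le d^{-1/9}.$$

*Proof.* Since $\lambda\le\|H\|+\theta(\sigma^Tv)^2/n$, we have $\sigma^Tv\ge c\sqrt n$. Take $i$ to be a large multiple of $\log n$. Then $\lambda_0^{-i}M^i\sigma$ is within Euclidean distance $1/n$ of $t\sqrt n\,v$, for some $c\le t\le C$. Lemma 3 gives $[\sqrt n\,v]\prec1$. It then gives $[\sqrt n\,Mv]\prec1$, which bounds $|\lambda-\lambda^{(u)}|$.

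The next two bounds follow from $\|MQ\|\le\|H\|$ and $\|M-M^{(u)}\|_F+\|Q-Q^{(u)}\|_F\le C$, by telescoping.

By Lemma 3, each row of $(H/2)^i$ has inner product $O_\prec(n^{-1/2})$ with $\mathbf 1/\sqrt n$, $\sigma/\sqrt n$ and $v$. Since $MQ=Q(H+\theta\sigma\sigma^T/n)Q$, telescoping shows that each row of $G_i-(H/2)^i$ has norm $O_\prec(n^{-1/2})$. The last claim follows from Lemma 1, Cauchy–Schwarz and the Schur test. The entrywise claim follows from the cases $j=0$ and $j=i$ of Lemma 1. ∎

## Appendix B: Proof of Theorem 1

### B.1 The Decomposition

We say that a matrix $S=S(A)$ has *size* $s$ if it has a factorization $S=Y\tilde Y^T$, whose factors are functions of the graph, with $[Y],[\tilde Y]\le\sqrt s$. Write $\Delta S=S-S^{(u)}$, for any fixed $u$. Size $s$ implies
$$|S_{xy}|\le s,\qquad \|S\circ X\|\le s\|X\|,\qquad |\Delta S_{xy}|\le s(\nu_x+\nu_y)\tag{8}$$
for every matrix $X$ and some vector $\nu\ge0$ with $\|\nu\|_2\le2$.

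Taking direct sums of factors shows that a sum of polylogarithmically many matrices of size $s$ has size $O_\prec(s)$. We also have
$$\mathcal T^i(S)=5^{-i}\sum_a\binom iaM^a\Pi S\Pi M^a.$$
By Lemma 3, this matrix has size $O_\prec(\gamma^is)$.

Define
$$\mathcal S_i(X)=\mathcal T^i(QXQ)=\sum_aw_{ia}G_aXG_a,\qquad w_{ia}=\binom ia4^a5^{-i}.$$
Starting from $T_0=\Pi$ and $N_0=0$, and writing $D_l=\mathrm{Diag}(\Gamma_l)^{1/2}$, set
$$B_l=\sum_{j<l}\mathcal S_{l-j}(T_j),\qquad S_l=\Gamma_l-B_l,$$
$$N_l=D_l\,\rho(D_l^{-1}S_lD_l^{-1})\,D_l,\qquad T_l=\Pi\big(R(\Gamma_l)-N_l\big)\Pi.$$
Recursion (2) then gives the exact identity
$$S_l=\sum_{j<l}\mathcal T^{l-j}(T_j-QT_jQ)+\sum_{j<l}\mathcal T^{l-j}(N_j).\tag{9}$$
The factors $Y,\tilde Y$ of $S_l$ are constructed from (9) in Step 4 below. To define everything on every graph, we set $N_l=0$ if $D_l$ is singular, or if a row of $D_l^{-1}Y$ or $D_l^{-1}\tilde Y$ has norm above $1/2$. This never happens on the events we use.

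We compare $B_l$ with
$$\bar B_l=\mathcal S_l(I)+\beta\sum_{j=1}^{l-1}q_j\mathcal S_{l-j}(I).$$
This is a nonnegative combination of the matrices $G_{2a}$, with total weight $O(\log n)$. Let $X^\circ$ denote the off-diagonal part of $X$. By Lemma 4, for some $b=O_\prec(1/n)$,
$$\|\bar B_l\|\prec1,\qquad \max_{x,y}|(\bar B_l-q_lI)_{xy}|\prec d^{-1/9},\qquad \|\bar B_l^\circ\circ\bar B_l^\circ-b\mathbf 1\mathbf 1^T\|\prec d^{-1/9}.\tag{10}$$

Below, $\|X\|_p=(n^{-1}\operatorname{tr}|X|^p)^{1/p}$ is the normalized Schatten norm.

**Lemma 5 (Linear stability).** *On the event of Lemma 4, suppose that*
$$E_j=\beta\sum_{i=1}^{j-1}\mathcal S_{j-i}(\mathrm{Diag}\,E_i)+V_j\qquad(1\le j\le l\le l_*).$$
*Then $\max_j\|E_j\|_p\prec\max_j\|V_j\|_p$, uniformly in $p\ge1$.*

*Proof.* The diagonal of $\mathcal S_i(\mathrm{Diag}\,x)$ is $\sum_aw_{ia}(G_a\circ G_a)x$. The matrix acting on $x$ is symmetric and nonnegative, with row sums $\kappa_i+O(d^{-1/9})$. These row sums bound its norm on every $\ell^p$. By (3),
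$$\max_j\|\mathrm{Diag}\,E_j\|_p\le0.6\max_j\|\mathrm{Diag}\,E_j\|_p+\max_j\|V_j\|_p.$$
Substitute the resulting bound into the recursion, and use $\|\mathcal S_i(X)\|_p\le4\|X\|_p$. ∎

### B.2 The Induction

Put $E_j=B_j-\bar B_j$ and $s_j=\varepsilon^{-1/8}\mu_j\le\varepsilon^{7/8}$. Assume that, for $1\le j<l\le l_*$:

- (H1) $\|E_j\|\le\varepsilon^{3/4}$, for $A$ and for every $A^{(u)}$;
- (H2) $\|\Delta B_j\|_F\le\varepsilon^{-1/8}$, for every $u$;
- (H3) $S_j$ has size $s_j$.

We prove the same statements for $j=l$. Every estimate is derived afresh from (H1)–(H3), so the logarithmic factors do not accumulate over layers.

**Step 1: the noise added by one layer.** Fix $1\le j<l$ and drop the subscript. Let $\hat q$ be the diagonal of $\Gamma$. By (10), (H1) and (H3), the entries of $\hat q-q\mathbf 1$ and of $B^\circ$ are $O(\varepsilon^{3/4})$. Also, $1/q\prec1$, and the rows of $B$ have norm $O_\prec(1)$.

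The diagonal entries of $R(\Gamma)-N$ are $\beta q+\beta E_{xx}+O_\prec(\varepsilon^{7/8})$.

For $x\ne y$, put $g(t)=\sqrt{\hat q_x\hat q_y}\,\rho\big(t/\sqrt{\hat q_x\hat q_y}\big)$. By Taylor's theorem, the $(x,y)$ entry of $R(\Gamma)-N$ is
$$g(B_{xy}+S_{xy})-g(S_{xy})=B_{xy}g'(S_{xy})+\frac{B_{xy}^2}{\pi\sqrt{\hat q_x\hat q_y}}+O_\prec(\varepsilon^{3/2})B_{xy}^2.\tag{11}$$
The matrix formed by the first term has norm $O_\prec(\varepsilon^{7/8})$, by (8) and the power series of $\rho'$. The matrix formed by the third has norm $O_\prec(\varepsilon^{3/2})$, by the Schur test.

For the second term, write
$$B^\circ\circ B^\circ=\bar B^\circ\circ\bar B^\circ+(B^\circ+\bar B^\circ)\circ E.$$
Since $\|\Pi D^{-1}\mathbf 1\|_2^2\prec n\varepsilon^{3/2}$, estimate (10) gives
$$\|\Pi D^{-1}(\bar B^\circ\circ\bar B^\circ)D^{-1}\Pi\|\prec\varepsilon^{3/2}.$$
The map $X\mapsto(B^\circ+\bar B^\circ)\circ X$ has norm $O_\prec(1)$ for the operator norm, and norm $O(\varepsilon^{3/4})$ for the Frobenius norm. By interpolation between Schatten classes, its norm for $\|\cdot\|_p$ is $O_\prec(\varepsilon^{1/p})$ when $p\ge2$.

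Altogether, $\|T_j\|\prec1$ and
$$T_j=\Pi\big(\beta q_jI+\beta\,\mathrm{Diag}\,E_j+V_j\big)\Pi,\qquad \|V_j\|_p\prec\varepsilon^{7/8}+\varepsilon^{1/p}\|E_j\|_p.$$
The same bounds hold for each resampled graph.

**Step 2: proof of (H1).** Take $p=\lceil\sqrt{\log n}\rceil$. Then $\varepsilon^{1/p}$ is smaller than every negative power of $\log n$, and $n^{1/p}=\varepsilon^{-o(1)}$. Step 1 and Lemma 5 give
$$\max_{j\le l}\|E_j\|_p\prec\varepsilon^{7/8}+\varepsilon^{1/p}\max_{j<l}\|E_j\|_p.$$
The last term can be absorbed on the left. Hence
$$\|E_l\|\le n^{1/p}\|E_l\|_p\le\varepsilon^{7/8-o(1)}\le\varepsilon^{3/4}.$$

**Step 3: proof of (H2).** Again fix $1\le j<l$. Regard the left side of (11) as a function of $B_{xy}$, $S_{xy}$, $\hat q_x$ and $\hat q_y$. Up to logarithmic factors, its partial derivatives are bounded as follows:

- in $B_{xy}$, by $|B_{xy}|+|S_{xy}|$;
- in $S_{xy}$, by $|B_{xy}|$;
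- in $\hat q_x$ and $\hat q_y$, by $|B_{xy}|(|B_{xy}|+|S_{xy}|)$.

Put $h_{xy}=|B_{xy}|+|B_{xy}^{(u)}|$. For $x\ne y$, it follows that
$$|\Delta(R(\Gamma)-N)_{xy}|\prec(h_{xy}+s)|\Delta B_{xy}|+h_{xy}s(\nu_x+\nu_y)+h_{xy}(h_{xy}+s)\big(|\Delta\hat q_x|+|\Delta\hat q_y|\big).\tag{12}$$
The off-diagonal entries of $h$ are $O(\varepsilon^{3/4})$, and its rows have norm $O_\prec(1)$. Moreover, $\|\Delta\hat q\|_2\le\|\Delta B\|_F+4s$. By (H2), the right side of (12) has Frobenius norm $O_\prec(\varepsilon^{5/8})$.

On the diagonal, $\Delta(R(\Gamma)-N)$ equals $\beta\,\mathrm{Diag}\,\Delta B$, up to a Frobenius error $O_\prec(s)$. Therefore
$$\|\Delta T_j-\beta\,\Pi\,\mathrm{Diag}(\Delta B_j)\,\Pi\|_F\le1.$$
Lemma 4 and $\|T_j^{(u)}\|\prec1$ give $\|(\mathcal S_i-\mathcal S_i^{(u)})(T_j^{(u)})\|_F\prec1$. Lemma 5 with $p=2$ now yields
$$\|\Delta B_j\|_F\prec1\qquad(j\le l).\tag{13}$$
This proves (H2).

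We record one more consequence. Insert (13) into (12), sum over $x,y$, and apply Cauchy–Schwarz. Including the diagonal, this gives
$$\sum_{x,y}|\Delta(R(\Gamma_j)-N_j)_{xy}|\prec\sqrt n+ns_j.$$
Since $[\sqrt n\,v]\prec1$, the scalars $z_j=v^TT_jv$ therefore satisfy
$$|z_j|\prec1,\qquad |\Delta z_j|\prec n^{-1/2}+s_j\qquad(j<l).\tag{14}$$

**Step 4: proof of (H3).** The first sum in (9) equals $\zeta vv^T+vy^T+yv^T$, where
$$\zeta=\sum_{j<l}\Big(\frac{1+\lambda^2}5\Big)^{l-j}z_j,\qquad y=\sum_{j<l}\Big(\frac{I+\lambda M}5\Big)^{l-j}QT_jv.$$
By (14) and Lemma 4, $|\zeta|\prec\gamma^l$ and $|\Delta\zeta|\prec\varepsilon^{-1/8}\gamma^ln^{-1/2}$. Thus
$$[\zeta v/\sqrt n]\prec\varepsilon^{-1/8}\mu_l^2\le\mu_l.$$
Next, $(1+2\lambda_0)/5\le\sqrt\gamma$ by Cauchy–Schwarz. So $\|y\|_2\prec\gamma^{l/2}$ for the graph and for its resampled copies, which gives $[y/\sqrt n]\prec\mu_l$. Pair these vectors with the factor $\sqrt n\,v$, and balance each pair using the deterministic scale $\sqrt{\mu_l}$. The first sum in (9) then has size $O_\prec(\mu_l)$.

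For the second sum, (13) shows that the diagonals of $D_j$ and $D_j^{-1}$ have seminorm $O_\prec(1)$. If $S_j=Y\tilde Y^T$, then $N_j$ has the factor
$$\bigoplus_{i\ge1}\sqrt{\rho_i}\,D_j\,(D_j^{-1}Y)^{\otimes2i},$$
with row-wise tensor powers, and the corresponding factor built from $\tilde Y$. By submultiplicativity, $N_j$ has size $O_\prec(s_j^2)$. By Lemma 3, $\mathcal T^{l-j}(N_j)$ has size
$$O_\prec(\gamma^{l-j}s_j^2)=O_\prec(\varepsilon^{-1/4}\mu_l^2)=O_\prec(\mu_l).$$
Hence $S_l$ has size $O_\prec(\mu_l)$, which proves (H3).

**Conclusion.** The hypotheses are empty for $l=1$. Each step multiplies the bound on the failure probability by $e^{O(\log^2n)}$. The total is at most $e^{O(\log^3n)}\mathsf p_0\to0$.

The three bounds on $B_l$ and $S_l$ follow. Since $R(\Gamma)\succeq0$, we have
$$\Gamma_l\succeq\mathcal T^l(\Pi)\succeq\Big(\frac{1+\lambda^2}{5}\Big)^lvv^T\succeq c\gamma^lvv^T.$$
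Finally, $\Sigma_l=B_l+S_l+T_l+\Pi N_l\Pi$ has norm $O_\prec(n\mu_l)$ and trace at least $nq_l/2$. This bounds $\|\Theta_l\|$. ∎

## Appendix C: Proof of Theorem 2

**Choice of polynomials.** Write $\xi_t=\alpha_t^2/\tau_t^2$ for the signal-to-noise ratio in (4). After the linear steps, $\xi_{J+1}\to\theta^2-1>0$. The denoiser $f_t(r)=\tanh(\alpha_tr/\tau_t^2)$ would give
$$\xi_{t+1}=\theta^2\,\mathbb E\tanh\big(\xi_t+\sqrt{\xi_t}Z\big).$$
This map is increasing and strictly concave (Deshpande et al., 2017), so its iterates from any positive value tend to $\xi$.

Odd polynomials are dense among the odd functions in $L^2$ of a symmetric Gaussian mixture. We can therefore choose $T$ and the polynomials so that $\xi_{J+T+1}$ tends to a number $\xi'$ as close to $\xi$ as we wish.

**Closure properties.** Call a centered vector $x=x(A)$ *admissible at layer $l$* if
$$[x]\prec1,\qquad \|x\|_{\Sigma_l}\le\varepsilon^{-O(1)},$$
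except with probability $e^{O(\log^3n)}\mathsf p_0$. The constants here may depend on the chosen polynomials. By Theorem 1 and Lemma 4, $\sqrt n\,v$ is admissible at layer $l_*-T'$, for every fixed $T'$.

Suppose that $x,y$ are admissible at layer $l<l_*$. Their bounded linear combinations, and the vectors $\langle x^{\circ i}\rangle y$, are admissible at the same layer. We claim that the following are admissible at layer $l+1$:
$$x,\qquad Mx,\qquad x*y:=\sqrt{q_{l+1}}\;\Pi D_{l+1}^{-1}(x\circ y).$$
The seminorm bounds follow from Lemma 3 and (13). For the kernel norms, (2) gives
$$\|x\|_{\Gamma_{l+1}},\ \|Mx\|_{\Gamma_{l+1}}\le\sqrt5\,\|x\|_{\Sigma_l},\qquad \Sigma_{l+1}\succeq\Gamma_{l+1}.$$
The Schur product theorem gives $R(\Gamma)\succeq\pi^{-1}D^{-1}(\Gamma\circ\Gamma)D^{-1}$, and hence
$$\|x*y\|_{\Sigma_{l+1}}\le\sqrt\pi\,\|x\|_{\Gamma_{l+1}}\|y\|_{\Gamma_{l+1}}.$$
This proves the claim.

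By Theorem 1, $\|x*y-\Pi(x\circ y)\|_\infty\prec\varepsilon^{3/4}$. We also have the identity
$$\Pi x^{\circ(i+1)}=\Pi(x\circ\Pi x^{\circ i})+\langle x^{\circ i}\rangle x.$$
So, for each fixed polynomial $f$, there is a vector $\hat f(x)$ that is admissible a bounded number of layers later and satisfies $\|\hat f(x)-\Pi f(x)\|_\infty\prec\varepsilon^{3/4}$.

**Running the iteration.** Put $\hat x^{J-1}=\hat x^J=(1-\theta^{-2})^{-1/2}\sqrt n\,v$, and define
$$\hat r^{t+1}=M\hat x^t-c_t\hat x^{t-1},\qquad \hat x^{t+1}=\hat f_{t+1}(\hat r^{t+1}),$$
stopping at $\hat r^{J+T+1}$. This uses a bounded number of layers. For a suitable $T'$, the final vector is therefore admissible at layer $l_*$.

We show by induction that $\hat r^t\approx r^t$ and $\hat x^t\approx x^t$. The initial values and the linear step follow from (6). For the nonlinear step, $\|\hat r^t\|_\infty\prec1$, and $r^t$ has bounded empirical moments by (5). Cauchy–Schwarz gives
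$$\big\langle(f_t(\hat r^t)-f_t(r^t))^2\big\rangle\prec\big\langle(\hat r^t-r^t)^2\big\rangle^{1/2}.$$
Together with $\Pi x^t\approx x^t$, this completes the induction.

Set $F^*=2\alpha_t\tau_t^{-2}\hat r^t$ with $t=J+T+1$. By (5) and the method of moments, the empirical law of $(\sigma_u,F^*_u)$ converges in probability, in the Wasserstein-2 distance, to the law of
$$\big(\sigma_0,\ 2\xi'\sigma_0+2\sqrt{\xi'}Z\big).\tag{15}$$
Thus $\mathcal L(F^*)\le\mathcal L^*+\delta$ when $\xi'$ is close enough to $\xi$.

Finally, $\operatorname{tr}\Sigma_{l_*}\le Cn$. For all $l$, we have $\Sigma_{l+1}\succeq\Sigma_l/5$ and $\operatorname{tr}\Sigma_{l+1}\le C\operatorname{tr}\Sigma_l$. These give the stated bound on $\|F^*\|_{\Theta_l}$. ∎

## Appendix D: Proof of Proposition 1

Consider a block model with edge probabilities $p_\pm$ and their mean $\bar p$. Suppose that $n\bar p(1-\bar p)\to\infty$ and $n(p_+-p_-)^2/(4\bar p(1-\bar p))\to s$. Deshpande et al. (2017, Theorem 1.1) prove that
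$$\frac1nI(\sigma;A)\to\Psi(s)=\frac s4+\frac{\xi(s)^2}{4s}-\frac{\xi(s)}2+I\big(\sigma_0;\sqrt{\xi(s)}\,\sigma_0+Z\big).$$
Here $\xi(s)$ is the fixed point of Section 2.1 with $\theta^2=s$. The expression is stationary in $\xi$, so $\Psi'(s)=(1-\xi(s)^2/s^2)/4$.

Let $\mathcal O$ denote the observations. Put $h_u=\mathbb E[\sigma_u\mid\mathcal O]$ and $h_{uw}=\mathbb E[\sigma_u\sigma_w\mid\mathcal O]$. Given $\sigma$, draw an independent graph $\tilde A$ whose edge probabilities are $t$ times those of $A$. The union of the two graphs has parameter $(1+t)\theta^2$. The revealed labels carry at most $k\log2=o(n)$ nats. Therefore
$$I(\sigma;\tilde A\mid\mathcal O)\ge n\big(\Psi((1+t)\theta^2)-\Psi(\theta^2)\big)-o(n).$$
The new edges are independent given $\sigma$. Expanding the Bernoulli relative entropy gives
$$I(\sigma;\tilde A\mid\mathcal O)\le\sum_{u<w}I(\sigma;\tilde A_{uw}\mid\mathcal O)=(1+o(1))\frac{t\theta^2}{2n}\sum_{u<w}\big(1-\mathbb Eh_{uw}^2\big).$$
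Since $(h_{uw})\succeq hh^T$, we have $\sum_{u,w}h_{uw}^2\ge\|h\|_2^4$. Letting $n\to\infty$ and then $t\to0$ yields $\limsup\mathbb E\langle h^2\rangle\le\xi/\theta^2$.

Conversely, $F^*$ is a function of $A$ and the sign of $v$. The labels determine this sign with probability tending to one, because $k^{-1}\sum_t\sigma_{u_t}\sqrt n\,v_{u_t}$ has conditional mean at least $c$ and variance at most $1/k$.

By (15), the resulting estimator $\tanh(F^*/2)$ has limiting mean squared error arbitrarily close to $1-\xi/\theta^2$. By the previous bound and the orthogonality of conditional expectation, it is then arbitrarily close to $h$ in mean square. For a uniform node $u$, it follows that $h_u$ converges in law to $\tanh(\xi\sigma_0+\sqrt\xi Z)$. The optimal loss and accuracy are expectations of bounded continuous functions of $h_u$, so the proposition follows. ∎

## Appendix E: Proof of Theorem 3

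**Finite width at initialization.** Let $\Pi_m$ be the $m\times m$ centering matrix. By homogeneity, $X^{(l)}=\sqrt n\,Y_l/\|Y_l\|_F$, where $Y_0=\Pi$ and
$$Y_l=\frac2{\sqrt{5m}}\,\Pi\,\mathrm{ReLU}\big(MY_{l-1}W^{(l)}+Y_{l-1}U^{(l)}\big)\,\Pi_m.$$
With probability tending to one, $\|M\|\le C$ and all weight matrices have norm at most $3\sqrt m$. Then $\|Y_l\|_F\le C^l\sqrt n$.

We use the Bures distance $\mathsf d(\Sigma,\tilde\Sigma)$, which is the minimum of $\|Y-\tilde Y\|_F$ over factorizations $\Sigma=YY^T$ and $\tilde\Sigma=\tilde Y\tilde Y^T$. It equals the Wasserstein-2 distance between the corresponding centered Gaussians. Its square is at most the trace norm of $\Sigma-\tilde\Sigma$.

The map $\mathcal G:\Sigma_{l-1}\mapsto\Sigma_l$ in (2) is $C$-Lipschitz for $\mathsf d$. To see this, use the factor $(MY,\Pi Y)/\sqrt5$ for the aggregation, and an optimal Gaussian coupling for the activation.

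Given $Y_{l-1}$, the matrix $Y_lY_l^T$ is the empirical covariance of $m$ independent vectors with covariance $\mathcal G(Y_{l-1}Y_{l-1}^T)$. By Chebyshev's inequality, its Frobenius error is at most $m^{-1/4}\|Y_{l-1}\|_F^2$, except with probability $O(m^{-1/2})$. Since $\operatorname{tr}\Sigma_l\ge5^{-l}(n-1)$, induction on $l$ gives
$$\|Y_l\|_F\ge c^l\sqrt n,\qquad \mathsf d\big(X^{(l)}X^{(l)T},\Theta_l\big)\le C^lnm^{-1/8}\le1/n.\tag{16}$$

**Movement of the features.** For either readout, write the output after $t$ steps as $F_t=\phi_ta_t$, where $a_t$ collects the readout weights. The normalization guarantees $\|\phi_t\|_F^2\le n$. Hence $\|a_t\|\le\sqrt{kn}\le n$.

On the unit ball around the initial hidden weights, the derivative of $\phi$ with respect to those weights has norm at most $C^L\sqrt{n/m}$. This follows from the recursion for $Y_l$ and (16), for any convention $\mathrm{ReLU}'(0)\in[0,1]$. By induction on $t$, the hidden weights move by at most $C^Ln^2/\sqrt m<1$ in total. Thus
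$$\|\phi_t-\phi_0\|_F\le1/n\qquad(t\le k).\tag{17}$$

**The regret bound.** Condition on $\sigma$, $A$ and the initialization, and put $\eta=k^{-1/2}$. The logistic loss is convex and 1-Lipschitz, and each sampled node is independent of the past. For every fixed vector $a$,
$$\mathbb E\|a_{t+1}-a\|^2\le\mathbb E\|a_t-a\|^2-2\eta\,\mathbb E\big[\mathcal L(F_t)-\mathcal L(\phi_ta)\big]+\eta^2.$$
Summing over $t$ and applying Jensen's inequality gives
$$\mathbb E\mathcal L(\bar F)\le\max_t\mathbb E\mathcal L(\phi_ta)+\frac{\|a\|^2+1}{2\sqrt k}.\tag{18}$$
Taking $a=0$ in these two inequalities shows that, always,
$$\mathbb E\mathcal L(\bar F)\le\log2+o(1),\qquad \mathbb E\|a_t\|^2\le3\sqrt k.$$
In particular, events of vanishing probability concerning $\sigma$, $A$ and the initialization do not affect the limit of the expected loss.

**Part (a).** Apply Theorem 2 and (16) at layer $L$ for the last-layer readout, or at layer $l_*$ for the jumping-knowledge readout. Since $1/\varepsilon=k^{o(1)}$, we obtain a vector $a$ with
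$$\|\phi_0a-F^*\|_2=o(1),\qquad \|a\|^2\le k^{1/3+o(1)}.$$
By (17) and (18), $\limsup\mathbb E\mathcal L(\bar F)\le\mathcal L^*+\delta$ for every $\delta>0$. Proposition 1 gives the matching lower bound.

The excess of $\mathbb E\mathcal L(\bar F)$ over the optimal expected loss is the average relative entropy between the posterior and the predicted label distribution. It tends to zero. By Pinsker's inequality and Proposition 1, the expected accuracy tends to $\Phi(\sqrt\xi)$.

**Part (b).** For $l\le(1-\delta)L_c$, Theorem 1 gives $\|\Theta_l\|\prec n^{1-\delta/2}$. By (16) and (17), $\|\phi_t\|^2\prec n^{1-\delta/2}$ as well. Since $k=n^{o(1)}$,
$$\mathbb E\langle F_t^2\rangle\prec n^{-\delta/2}\sqrt k\to0$$
uniformly in $t$. Therefore $\mathbb E\mathcal L(\bar F)\to\mathcal L(0)=\log2$. ∎
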